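\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\rhom}{\rho_{\mathrm{m}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Information Cost of Reducing Conditional Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information-correlation function measures how much information must be revealed about two random variables to bring their conditional maximal correlation down to a level $\beta$. In this paper, we bound this cost and its multivariate version independently of the alphabet sizes. For any $k\ge3$ finite-valued random variables with total correlation $T$, and any $\beta\in(0,1]$, we show that revealing at most $k(6/\beta)^{2k-3}T$ nats makes every pair at most $\beta$-correlated, both with and without further conditioning on any one of the other variables. It follows that the uniform distribution on a tripartite $3$-uniform hypergraph of density $\delta$ is a mixture of two-dimensional $\beta$-expanders, with an entropy loss of $O(\beta^{-3}\log(1/\delta))$. For three variables we also give a bound on the cost of the conditional constraints in terms of conditional mutual informations alone. For two variables we show that the area under the information-correlation function is at most the mutual information.
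\end{abstract}

\textbf{Index terms---} Conditional maximal correlation, information-correlation function, total correlation, common information, high-dimensional expanders

\section{Introduction}

Mutual information and maximal correlation quantify dependence in different ways. The former adds over independent components, while the latter tensorizes \cite{Wit}. The maximal correlation of $X$ and $Y$ is
\[
\rhom(X;Y)=\sup_{f,g}\rho(f(X);g(Y)),
\]
where $\rho$ is the Pearson correlation. Its conditional version $\rhom(X;Y|U)$ was introduced in \cite{AWKJ} and studied by Beigi and Gohari \cite{BG} and by Yu \cite{Yu}. Yu, Li, and Chen \cite{YLC,Yu} connected the two measures through the \emph{information-correlation function}
\[
C_\beta(X;Y)=\inf_{P_{W|X,Y}:\,\rhom(X;Y|W)\le\beta}I(X,Y;W).
\]
It equals the Wyner common information \cite{Wyner} at $\beta=0$, and tends to the G\'acs--K\"orner common information \cite{GK} as $\beta\uparrow1$. The Wyner common information is not bounded by any function of the mutual information. It is therefore natural to ask how expensive it is to make the correlation small rather than zero.

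With three variables $X,Y,Z$, one also wants
\[
\rhom(X;Y|Z,W),\qquad\rhom(Y;Z|X,W),\qquad\rhom(Z;X|Y,W)
\]
to be small. These requirements compete, since information that weakens one conditional correlation may strengthen the other two. Distributions whose unconditional and conditional maximal correlations are all small are the partite \emph{high-dimensional expanders}; see \cite{DK,GLL}. Hence the question is how efficiently an arbitrary distribution can be written as a mixture of such expanders.

For two variables there is a familiar method, which is to optimize a potential and deduce expansion from optimality. It is used to find expanding subgraphs \cite{KS,Tomon}. The closest information-theoretic work is that of Austin \cite{Austin}, who decomposed a distribution into concentrated components at a cost controlled by its total correlation. His result does not address conditional maximal correlations. For three variables, the hypergraph regularity method \cite{Gowers} gives components that support a counting lemma, which we do not require, but its bounds are of tower type or worse \cite{MS}. The density increment methods of \cite{KLM,AFKLM} reach related notions of pseudorandomness with a quasi-polynomial loss in density. We know of no earlier decomposition into two-dimensional expanders, with an arbitrarily small $\beta$, that has a polynomial loss.

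In this paper, we give such a decomposition. Our main result (Theorem \ref{thm:main}) bounds the cost linearly in the total correlation, with a constant that is polynomial in $1/\beta$ and independent of the finite alphabets. It holds for any fixed number of variables and controls all pairwise correlations conditioned on at most one variable. For three variables, these are all the pairwise conditional correlations. We also prove an area inequality for two variables (Theorem \ref{thm:area}) and a version for three variables that applies to sparse hypergraphs (Theorem \ref{thm:local}). Finally, we show that for $\beta<1/2$ an efficient decomposition cannot in general respect the symmetries of the distribution (Proposition \ref{prop:sym}).

\section{Definition}

All random variables are finite-valued unless stated otherwise, and logarithms are natural. The maximal correlation is zero if one of the variables is constant. We use the characterization \cite[Theorem 3]{Yu}
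\[
\rhom(X;Y|U)=\max_{u:P_U(u)>0}\rhom(X;Y|U=u).
\]
The \emph{total correlation} of a random vector $X=(X_1,\dots,X_k)$ is
\[
T(X):=\sum_{i}H(X_i)-H(X)=\sum_jI(X_j;X_1,\dots,X_{j-1}).
\]

\begin{defn}
The distribution of $X$ is \emph{$\beta$-expanding} if $\rhom(X_i;X_j)\le\beta$ for all distinct $i,j$, and $\rhom(X_i;X_j|X_l)\le\beta$ for all distinct $i,j,l$.
\end{defn}

\begin{defn}
The \emph{information-correlation function} of $X$ is
\[
C_\beta(X):=\inf I(X;W),
\]
where the infimum is taken over all $W$ such that every component $P_{X|W=w}$ is $\beta$-expanding. The \emph{conditional information-correlation function} $L_\beta(X)$ is defined in the same way, except that only the constraints $\rhom(X_i;X_j|X_l,W)\le\beta$ are imposed.
\end{defn}

\begin{rem}
For $k=2$, $C_\beta$ is the function of \cite{YLC,Yu}. For $k=3$, a $\beta$-expanding distribution also satisfies $\rhom(X_i;X_j,X_l)\le\sqrt2\,\beta$, by \cite[Theorem 9]{Yu}.
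\end{rem}

A \emph{test} is a random variable $V$ jointly distributed with $X$. It is \emph{generated from} a subvector $X_S$ if $X\to X_S\to V$ is a Markov chain. When the test is clear from the context, we write
\[
a:=I(X;V),\qquad a_i:=I(X_i;V),\qquad a_{ij}:=I(X_i,X_j;V),
\]
and
\[
\gamma_{ij}:=I(X_i;X_j)-I(X_i;X_j|V)=a_i+a_j-a_{ij}.
\]
For a function $F$ of distributions, we write $F(X):=F(P_X)$ and $F(X|V):=\sum_vP_V(v)F(P_{X|V=v})$.

\begin{defn}
The distribution of $X$ is \emph{$F$-stable} if $F(X|V)>F(X)$ for every test $V$ that is not independent of $X$.
\end{defn}

In particular, an $F$-stable distribution satisfies $F(X|V)\ge F(X)$ for all tests.

\section{Properties}

\subsection{Basic Properties: Stable Components and the Area Inequality}

We start with two standard tools. The first comes from convex envelopes. The second is the usual perturbation argument that passes from information inequalities to maximal correlation; see e.g.\ \cite{BG}.

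\begin{lem}\label{lem:stable}
For any continuous $F$ and any $X$, there exists $W$ such that $F(X|W)=\min_VF(X|V)$ and every component $P_{X|W=w}$ is $F$-stable.
\end{lem}

\begin{proof}
The convex hull of the graph of $F$ is compact. Write its lowest point above $P_X$ as a finite convex combination of extreme points, with positive weights. These points lie on the graph, so they define a minimizing $W$. If a test strictly decreased $F$ in one component, refining that component would give a lower point. If a test leaves $F$ unchanged in a component, it expresses an extreme point as a convex combination of points of the graph. All its conditional distributions then equal that component.
\end{proof}

\begin{lem}\label{lem:pert}
Each of the following conditions implies $\rhom(X;Y|U)\le\beta$.

(a) $I(X;V|U)+I(Y;V|U)\le(1+\beta)I(X,Y;V|U)$ for every $V$ that is generated from $(X,Y,U)$ and independent of $U$.

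(b) $I(Y;V|U)\le\beta^2I(X;V|U)$ for every $V$ that is generated from $(X,U)$ and independent of $U$.
\end{lem}

\begin{proof}
Fix $u$ with $r:=\rhom(X;Y|U=u)>0$, and work conditionally on $U=u$. By the singular value characterization \cite{Wit}, there are $f(X),g(Y)$ with zero means and unit variances such that $\E[f|Y]=rg$ and $\E[g|X]=rf$. For a zero-mean function $h(X,Y)$ and a small $\epsilon$, let $V=\pm1$ with probabilities $(1\pm\epsilon h)/2$. When $U\ne u$, let $V$ be an independent fair sign. Then $V$ is independent of $U$, and for any function $A$ of $(X,Y)$,
\[
I(A;V|U=u)=\frac{\epsilon^2}{2}\E\big[\E[h|A]^2\big]+O(\epsilon^4).
\]
With $h=f+g$, condition (a) gives $2(1+r)^2\le2(1+\beta)(1+r)$. With $h=f$, condition (b) gives $r^2\le\beta^2$.
\end{proof}

These tools suffice for two variables.

\begin{thm}\label{thm:area}
(Area inequality). For any finite-valued $X,Y$,
\[
\int_0^1C_\beta(X;Y)\,d\beta\le I(X;Y).
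\]
In particular, $C_\beta(X;Y)\le I(X;Y)/\beta$ for $\beta\in(0,1]$.
\end{thm}

\begin{proof}
Consider $g(\beta):=\min_V\{I(X;Y|V)+\beta I(X,Y;V)\}$, which is the Lagrangian of the relaxed Wyner common information \cite{GS}. Apply Lemma \ref{lem:stable} to $F=I(X;Y)-\beta H(X,Y)$ to get a minimizer $W$ with stable components. Stability gives condition (a) of Lemma \ref{lem:pert} in each component, with $U$ constant. Hence $I(X,Y;W)\ge C_\beta(X;Y)$. Using the same $W$ at $\alpha<\beta$, we obtain
\[
g(\beta)-g(\alpha)\ge(\beta-\alpha)C_\beta(X;Y).
\]
Therefore $\frac1n\sum_{j=1}^nC_{j/n}(X;Y)\le g(1)-g(0)\le I(X;Y)$. Both claims follow because $C_\beta$ is bounded and non-increasing in $\beta$.
\end{proof}

\begin{rem}\label{rem:sharp}
For Gaussian pairs, integrating the formula in \cite[Proposition 3]{Yu} gives exactly $I(X;Y)$. The constant in the area inequality is also optimal for finite alphabets. Let $X,Y$ be fair signs with $\E[XY]=r>0$, let $\rhom(X;Y|W)\le\beta$, and put $m:=\frac12\E\big[\E[X|W]^2+\E[Y|W]^2\big]$. The law of total covariance gives $r\le m+\beta$, and Pinsker's inequality gives $I(X;W)+I(Y;W)\ge m$. Hence
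\[
C_\beta(X;Y)\ge r-\beta-I(X;Y),\qquad\text{where }I(X;Y)=r^2/2+O(r^4).
\]
The area is thus at least $(1-O(r))I(X;Y)$. For $r=2\beta$ we also get $C_\beta(X;Y)\ge(\frac1{2\beta}-O(1))I(X;Y)$.
\end{rem}

\subsection{Main Property: A Linear Bound under Conditioning}

\begin{thm}\label{thm:main}
(Linear bound). For any $k\ge3$, any finite-valued $X=(X_1,\dots,X_k)$, and any $\beta\in(0,1]$, there exists $W$ such that
\[
\rhom(X_i;X_j|W)\le\beta,\qquad\rhom(X_i;X_j|X_l,W)\le\beta
\]
for all distinct $i,j,l$, and
\[
I(X;W)\le k\,(6/\beta)^{2k-3}\,T(X).
\]
In particular, $C_\beta(X_1,X_2,X_3)\le648\,\beta^{-3}\,T(X_1,X_2,X_3)$.
\end{thm}

\begin{rem}
The linear dependence on $T(X)$ is optimal, and the coefficient must be at least of order $1/\beta$ as $\beta\to0$. To see this, let $(X_1,X_2)$ consist of independent copies of the pair in Remark \ref{rem:sharp}, let the other variables be constant, and use the additivity of $C_\beta$ for pairs \cite[Proposition 1]{Yu}.
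\end{rem}

We first describe the idea. A conditional correlation can be used to decrease $T(X)-\sum_{i<j}I(X_i;X_j)$. However, this quantity can be made very negative by creating common information. We therefore replace each $I(X_i;X_j)$ by the part of it that no cheap test can remove, where a test pays a price for the information that it reveals about each variable. This restores nonnegativity, but the resulting potential only certifies a pair at prices higher than those already in use. To keep the prices from growing, we vary them periodically and reset those of one variable at a time.

For prices $s,t\ge0$, define
\begin{equation}
G_{ij}^{s,t}(X):=\min_V\big\{I(X_i;X_j|V)+sa_i+ta_j\big\}.\label{eq:G}
\end{equation}

\begin{lem}\label{lem:G}
The function $G=G_{ij}^{s,t}$ has the following properties.

(a) It is continuous, and the minimum is attained by a test generated from $(X_i,X_j)$.

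(b) $0\le G(X)\le I(X_i;X_j)$, with equality on the right if $s=1$ or $t=1$.

(c) $G(X)\le G(X|V)+sa_i+ta_j$ for every test $V$.

(d) If $V$ attains the minimum, then $G(X|V)=I(X_i;X_j|V)$ and $\gamma_{ij}\ge sa_i+ta_j$.
\end{lem}

\begin{proof}
Up to a term not depending on $V$, the objective is the average of a continuous function of $P_{X_i,X_j|V}$. By Carath\'eodory's theorem, we may restrict to channels from $(X_i,X_j)$ to a fixed finite alphabet. These form a compact set, and the objective is jointly continuous in the channel and in $P_X$. This proves (a). Part (b) follows from the constant test and from $\gamma_{ij}\le\min\{a_i,a_j\}$. For (c), follow $V$ by an optimal test in each of its components, and use the chain rule. If $V$ is optimal, then (c) gives $G(X|V)\ge I(X_i;X_j|V)$. Together with (b), this proves (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set
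\[
\lambda:=\frac\beta3,\qquad\sigma_n:=\frac1k\Big(\frac\lambda2\Big)^{2k-3-n}\quad(0\le n\le2k-4),\qquad\kappa:=\sigma_0.
\]
Summing geometric series gives
\begin{equation}
\sigma_0+\dots+\sigma_{n-1}\le\lambda\sigma_n,\qquad\sigma_0+\dots+\sigma_{2k-4}\le\lambda/k.\label{eq:geom}
\end{equation}

\emph{Step 1: The prices.} A price matrix $s=(s_{ij})$ has zero diagonal, and $s_{ij}$ is the price of $X_i$ in the pair $\{i,j\}$. Indices are read modulo $k$. Starting from the zero matrix, we run phases $l=1,2,\dots$. Phase $l$ consists of the following moves.
\begin{itemize}
\item One \emph{reset}: set $s_{lm}:=0$ and $s_{ml}:=1$ for all $m\ne l$.
\item Then $k-2$ \emph{updates}: for $d=1,\dots,k-2$ in turn, with $m=l-d$, set $s_{lm}:=\sigma_d$ and $s_{ml}:=\sigma_{k-2+d}$.
\end{itemize}
Every off-diagonal entry is overwritten in any $k$ consecutive phases. Hence the matrices produced by the moves of phases $k+1,\dots,2k$ form a cycle, which we denote by $\mathcal S$. We call $l$ the \emph{pivot} of the matrices produced in phase $l$.

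Follow row $i$ around this cycle. It is cleared by the reset of phase $i$, and receives $\sigma_1,\dots,\sigma_{k-2}$ during that phase. In phase $i+d$, for $1\le d\le k-2$, only its entry in column $i+d$ changes, first to $1$ and then to $\sigma_{k-2+d}$. In phase $i+k-1$, its entry in the pivot column changes to $1$. Thus the row receives the numbers $\sigma_n$, $n\ge1$, once each and in increasing order. When it receives one of them, none of its other entries equals $1$. By \eqref{eq:geom}, we have the following two properties.
\begin{itemize}
\item[(S1)] Entries equal to $1$ occur only in the pivot column. The entries of a row that differ from $1$ sum to at most $\lambda/k$.
\item[(S2)] If an update of the pair $\{i,j\}$ changes $s$ to $s'$, then
\[
\kappa+\sum_{m\ne j}s_{im}\le\lambda s'_{ij},\qquad\kappa+\sum_{m\ne i}s_{jm}\le\lambda s'_{ji}.
\]
\end{itemize}

\emph{Step 2: The potential and the cost.} For $s\in\mathcal S$, write $G_{ij}^s:=G_{ij}^{s_{ij},s_{ji}}$, and define
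\[
F_s(X):=T(X)-(1-\lambda)\sum_{i<j}G_{ij}^s(X)-\kappa H(X),\qquad F:=\min_{s\in\mathcal S}F_s.
\]
We claim that for every distribution,
\begin{equation}
0\le F(X)+\kappa H(X)\le T(X).\label{eq:bounds}
\end{equation}
The upper bound holds since $G^s_{ij}\ge0$. For the lower bound, fix $s$, and number the variables so that the pivot is $1$. For $i<j$, use the test $V=(X_1,\dots,X_{i-1})$ in \eqref{eq:G}. It has $a_i=a_j=0$ if $i=1$, and $a_i,a_j\le T(X)$ otherwise. By the chain rule and (S1),
\[
\sum_{i<j}G_{ij}^s(X)\le\sum_{i<j}I(X_i;X_j|X_1,\dots,X_{i-1})+\lambda T(X)=(1+\lambda)T(X).
\]
This proves \eqref{eq:bounds}.

Apply Lemma \ref{lem:stable} to the continuous function $F$, and let $W$ be the resulting variable. By \eqref{eq:bounds},
\[
-\kappa H(X|W)\le F(X|W)\le F(X)\le T(X)-\kappa H(X).
\]
Hence $I(X;W)\le T(X)/\kappa=k(6/\beta)^{2k-3}T(X)$. It remains to show that every $F$-stable distribution is $\beta$-expanding. From now on, $X$ has such a distribution. We call $s\in\mathcal S$ \emph{active} if $F_s(X)=F(X)$.

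\emph{Step 3: Every matrix is active.} Some matrix is active. So it suffices to show that if $s$ is active, then so is its successor $s'$ in the cycle.

If $s'$ is obtained by a reset, then $F_{s'}\le F_s$ by Lemma \ref{lem:G}(b), and $s'$ is active.

Suppose that $s'$ is obtained by an update of $\{i,j\}$. Let $V$ be generated from $(X_i,X_j)$ and attain $G_{ij}^{s'}(X)$. Then $a=a_{ij}$, and $\gamma_{ij}\ge0$ by Lemma \ref{lem:G}(d). Hence
\[
T(X|V)-T(X)=-\gamma_{ij}-\sum_{m\ne i,j}a_m,\qquad H(X)-H(X|V)\le a_i+a_j.
\]
For the updated pair, parts (b) and (d) of Lemma \ref{lem:G} give $G_{ij}^s(X)-G_{ij}^{s'}(X|V)\le\gamma_{ij}$. The prices of all other pairs are unchanged, and we apply part (c) to them. Adding these estimates, we obtain
\begin{align}
F_{s'}(X|V)-F_s(X)\le{}&-\lambda\gamma_{ij}+\Big(\kappa+\sum_{m\ne j}s_{im}\Big)a_i+\Big(\kappa+\sum_{m\ne i}s_{jm}\Big)a_j\label{eq:line1}\\
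&+\sum_{m\ne i,j}\Big((1-\lambda)\sum_ns_{mn}-1\Big)a_m.\label{eq:line2}
\end{align}
The terms on the right of \eqref{eq:line1} have a nonpositive sum, by (S2) and the inequality $\gamma_{ij}\ge s'_{ij}a_i+s'_{ji}a_j$. Each term in \eqref{eq:line2} is nonpositive, since the row sums are at most $1+\lambda$ by (S1). Therefore
\[
F(X|V)\le F_{s'}(X|V)\le F_s(X)=F(X).
\]
By stability, $V$ is independent of $X$. Hence $F_{s'}(X)=F_{s'}(X|V)\le F(X)$, and $s'$ is active. Since the optimal test is independent of $X$, we have also shown that
\begin{equation}
G_{ij}^{s'}(X)=I(X_i;X_j).\label{eq:tight}
\end{equation}

\emph{Step 4: The correlations are small.} Since $k\ge3$, every pair $\{i,j\}$ is updated somewhere in the cycle. By \eqref{eq:tight}, every test satisfies
\[
\gamma_{ij}\le s'_{ij}a_i+s'_{ji}a_j\le\beta a_{ij}.
\]
Lemma \ref{lem:pert}(a) gives $\rhom(X_i;X_j)\le\beta$.

Now fix $l$, and let $s$ be the matrix produced by the reset with pivot $l$. For this matrix, $G_{lm}^s=I(X_l;X_m)$ for every distribution and every $m\ne l$. Let $V$ be any test independent of $X_l$. Then $a=I(X;V|X_l)$, and
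\[
G_{lm}^s(X|V)-G_{lm}^s(X)=I(X_m;V|X_l)-a_m.
\]
We apply Lemma \ref{lem:G}(c) and (S1) to the pairs that do not contain $l$. Since $s$ is active and the distribution is stable,
\begin{align*}
0&\le F_s(X|V)-F_s(X)\\
&\le(1+\kappa)a-\sum_{m\ne l}a_m-(1-\lambda)\sum_{m\ne l}\big(I(X_m;V|X_l)-a_m\big)+\frac\lambda k\sum_{m\ne l}a_m\\
&\le(1+\kappa)a-(1-\lambda)\sum_{m\ne l}I(X_m;V|X_l).
\end{align*}
As $\kappa\le\lambda\le1/3$, we have $(1+\kappa)/(1-\lambda)\le1+\beta$. Hence
\begin{equation}
\sum_{m\ne l}I(X_m;V|X_l)\le(1+\beta)I(X;V|X_l).\label{eq:BL}
\end{equation}
Take $V$ generated from $(X_i,X_j,X_l)$, and keep only the terms $m=i,j$. Lemma \ref{lem:pert}(a) gives $\rhom(X_i;X_j|X_l)\le\beta$. This completes the proof.
\end{proof}

\begin{rem}
The components satisfy more than a bound on maximal correlation. A test defined on the event $X_l=x_l$ extends to a test independent of $X_l$, by drawing an independent variable with the same distribution off this event. So \eqref{eq:BL} holds for each value $x_l$ separately. By the duality in \cite{CC}, this is the hypercontractive inequality
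\[
\E\Big[\prod_{m\ne l}f_m(X_m)\Big]\le\prod_{m\ne l}\|f_m(X_m)\|_{1+\beta},
\]
where the expectation and the norms are conditional on $X_l=x_l$ and $W=w$.
\end{rem}

\subsection{Other Properties: Conditional Bound, Symmetry, and Nested Conditioning}

If only the conditional correlations are constrained, then for three variables the total correlation can be replaced by
\[
\Psi(X):=I(X_1;X_2|X_3)+I(X_2;X_3|X_1)+I(X_3;X_1|X_2).
\]
This quantity may stay bounded while $T(X)$ tends to infinity. The proof of the following theorem is given in Appendix \ref{app:local}.

\begin{thm}\label{thm:local}
(Conditional bound). For any finite-valued $X=(X_1,X_2,X_3)$ and any $\beta\in(0,1]$,
\[
L_\beta(X)<2600\,\beta^{-3}\big(\Psi(X)+1\big).
\]
\end{thm}

Next we show that the components in these theorems cannot in general inherit the symmetries of $P_X$. The argument is the one behind the threshold $1/2$ in the spectral criteria of Garland \cite{Garland} and \.Zuk \cite{Zuk}.

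\begin{prop}\label{prop:sym}
(Symmetry). Let $N=3n+1$, and let $X$ be uniform on the triples in $\mathbb Z_N^3$ whose pairwise differences all have representatives in $[-n,n]$. Then $T(X)\le\log3$. Suppose that every component $P_{X|W=w}$ is invariant under $x\mapsto x+(1,1,1)$, and that $\rhom(X_i;X_j|X_l,W)\le\beta<1/2$ for all distinct $i,j,l$. Then $I(X;W)\ge\log(3n^2+3n+1)$.
\end{prop}

\begin{proof}
Let $D_1,D_2,D_3\in[-n,n]$ represent $X_2-X_3$, $X_3-X_1$, and $X_1-X_2$. Their sum is a multiple of $N$ of absolute value less than $N$, so it is zero. The vector $D$ is uniform on $3n^2+3n+1$ values, and $T(X)=\log\frac{N^2}{3n^2+3n+1}\le\log3$.

In an invariant component, $D$ is independent of each $X_l$. Hence $\rhom(D_i;D_j)=\rhom(X_i;X_j|X_l)\le\beta$ in that component. If $v_i$ is the variance of $D_i$ there, then
\[
0=\mathrm{var}(D_1+D_2+D_3)\ge\sum_iv_i-2\beta\sum_{i<j}\sqrt{v_iv_j}\ge(1-2\beta)\sum_iv_i.
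\]
So $D$ is a function of $W$, and $I(X;W)\ge H(D)$.
\end{proof}

The difficulty in Theorem \ref{thm:main} is that the conditioning sets $\{1\},\dots,\{k\}$ are not nested. Nested sets of any size can be handled by a linear combination of entropies.

\begin{prop}\label{prop:nested}
(Nested conditioning). For any finite-valued $X=(X_1,\dots,X_k)$ and any $\beta\in(0,1]$, there exists $W$ such that $I(X;W)\le(1+\beta^{-2})^{k-1}T(X)$ and
\[
\rhom(X_i;X_j|X_1,\dots,X_n,W)\le\beta\qquad\text{whenever }0\le n<i<j\le k.
\]
\end{prop}

\begin{proof}
Let $U_n:=(X_1,\dots,X_n)$ and $T_n:=T(X_{n+1},\dots,X_k|U_n)$, so that $0\le T_n\le T$. Put $c_n:=\beta^{-2}(1+\beta^{-2})^n$, and apply Lemma \ref{lem:stable} to $\sum_{n=0}^{k-2}c_nT_n-H$. The cost is at most $\sum_nc_nT(X)\le(1+\beta^{-2})^{k-1}T(X)$.

In a stable component, let $V$ be generated from $(U_n,X_i)$ and independent of $U_n$. Then $a=I(X_i;V|U_n)$. Conditioning on $V$ changes $T_m$ by $I(X;V|U_m)-\sum_{r>m}I(X_r;V|U_m)$. This is at most $a$ for $m<n$, at most $-I(X_j;V|U_n)$ for $m=n$, and at most $0$ for $m>n$. Therefore
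\[
c_nI(X_j;V|U_n)\le\Big(1+\sum_{m<n}c_m\Big)a=\beta^2c_na,
\]
and Lemma \ref{lem:pert}(b) applies.
\end{proof}

\section{Application to Expander Decomposition and Source Synthesis}

\subsection{Expander Decomposition}

A distribution of $(X_1,\dots,X_k)$ defines a weighted graph on the disjoint union of the supports of the $X_i$, in which the edge $\{x_i,x_j\}$ has weight $P_{X_i,X_j}(x_i,x_j)$. The \emph{link} of a vertex $x_l$ is the graph defined in the same way by the conditional distribution of the other variables given $X_l=x_l$.

For a $\beta$-expanding distribution, the random walks on this graph and on all its links have second largest eigenvalue at most $\beta$. Indeed, each walk has norm at most $\beta$ on the functions with zero mean on every part. On the functions that are constant on every part, its nontrivial eigenvalues are negative. Thus the two-dimensional skeleton is a one-sided $\beta$-local spectral expander \cite{DK}.

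\begin{cor}\label{cor:hyper}
Let $\beta\in(0,1]$ and $k\ge3$, and let $X$ be uniform on a nonempty finite $k$-partite hypergraph $\mathcal H\subseteq\mathcal X_1\times\dots\times\mathcal X_k$.

(a) If $|\mathcal H|=\delta\prod_i|\mathcal X_i|$, then $P_X$ is a mixture of $\beta$-expanding distributions whose average entropy is at least $\log(\delta^K|\mathcal H|)$, where $K=k(6/\beta)^{2k-3}$.

(b) Suppose that $k=3$ and that every link is a bipartite graph of density at least $\delta$. Then $P_X$ is a mixture of distributions in which every link has second largest eigenvalue at most $\beta$, and whose average entropy is at least
\[
\log|\mathcal H|-2600\,\beta^{-3}\big(3\log(1/\delta)+1\big).
\]
\end{cor}

\begin{proof}
The average entropy of the components is $\log|\mathcal H|-I(X;W)$. In (a) we have $T(X)\le\log(1/\delta)$, and in (b) we have $\Psi(X)\le3\log(1/\delta)$. Apply Theorems \ref{thm:main} and \ref{thm:local}.
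\end{proof}

For example, every tripartite $3$-uniform hypergraph with parts of size $n$ and at least $n^{3-c}$ edges supports a $\beta$-expanding distribution of entropy at least $(3-649\beta^{-3}c)\log n$. So the result remains useful at polynomially small densities. Part (b) makes no assumption on the density of $\mathcal H$ itself.

\subsection{Source Synthesis}

For pairs, $C_\beta$ has an operational meaning in the private source synthesis problem of \cite{YLC}. Theorem \ref{thm:main} gives an achievable rate for the multivariate problem.

\begin{cor}
Let $X$ and $\beta$ be as in Theorem \ref{thm:main}, and let $R>k(6/\beta)^{2k-3}T(X)$. For each $n$, there are sequences $(\hat X_1^n,\dots,\hat X_k^n)$ and a message $M$, uniform on $\lceil e^{nR}\rceil$ values, such that
\[
\rhom(\hat X_i^n;\hat X_j^n|M)\le\beta,\qquad\rhom(\hat X_i^n;\hat X_j^n|\hat X_l^n,M)\le\beta
\]
for all distinct $i,j,l$, and the total variation distance between $P_{\hat X^n}$ and $P_X^n$ tends to zero.
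\end{cor}

\begin{proof}
Take $W$ from Theorem \ref{thm:main}. Since $R>I(X;W)$, the soft-covering lemma \cite{Wyner,Cuff} gives codebooks $\{w^n(m)\}$ of this size such that passing $w^n(M)$ through $P_{X|W}^n$ approximates $P_X^n$ in total variation. Given $M$, and also given $(M,\hat X_l^n)$, the $n$ output letters are independent. The correlation bounds follow by tensorization \cite{Wit}, \cite[Theorem 7]{Yu}.
\end{proof}

\section{Concluding Remarks}

In this paper, we bounded the information needed to reduce maximal correlations by a multiple of the dependence already present, independently of the sizes of the finite alphabets. For a pair, the mutual information bounds the area under the information-correlation function. For a triple, $O(\beta^{-3}T)$ nats control all conditional correlations at once. The optimal exponent of $1/\beta$ in this case lies between $1$ and $3$, and we have not determined it.

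For $k\ge4$, our results cover conditioning on any single variable (Theorem \ref{thm:main}) or on the sets of one chain (Proposition \ref{prop:nested}). We have not proved a bound that covers all conditioning sets simultaneously. A linear bound of that kind would extend Corollary \ref{cor:hyper}(a) from the two-dimensional skeleton to expanders of every dimension.

\appendix

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

We first find a variable $U$ given which the total correlation is $O(\Psi)$. Revealing $U$ may be expensive. Instead, we make it a function of each $X_l$ at a small cost, and then apply Theorem \ref{thm:main} for each of its values.

\emph{Step 1: A conditional copy.} As in \cite{ZY}, let $U$ be a conditionally independent copy of $X_3$ given $(X_1,X_2)$. Put $B_l:=I(X_i;X_j|X_l)$ for $\{i,j,l\}=\{1,2,3\}$, so that $\Psi=B_1+B_2+B_3$. Then $I(X;U|X_1)=B_1$ and $I(X;U|X_2)=B_2$. By conditional independence,
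\[
I(X_2;U,X_3)\le I(X_1;X_2)+I(X_2;U,X_3|X_1)\le I(X_1;X_2)+2B_1.
\]
Since $I(X_1;X_2)-I(X_2;X_3)=B_3-B_1$, this gives $I(X_2;U|X_3)\le B_1+B_3$. Also $I(X_1;U|X_2,X_3)\le I(X_1;U|X_2)=B_2$. Hence $I(X;U|X_3)\le\Psi$. By the symmetry between $U$ and $X_3$,
\[
T(X|U)=I(X_1;X_2|U)+I(X_1,X_2;X_3|U)=B_3+I(X;U|X_3).
\]
We conclude that
\begin{equation}
\sum_iI(X;U|X_i)\le2\Psi,\qquad T(X|U)\le2\Psi.\label{eq:copy}
\end{equation}

\emph{Step 2: Making $U$ common.} We use the exponential clocks of the Poisson matching lemma \cite{LA}. Let $(E_u)$ be independent standard exponential variables, and define
\[
r_i(x_i):=\arg\min_u\frac{E_u}{P(u|x_i)},\qquad i=1,2,3.
\]
Let $Q$ be the distribution of the triple of maps $r=(r_1,r_2,r_3)$, which takes finitely many values. For $P(x,u)>0$, the event $r_1(x_1)=r_2(x_2)=r_3(x_3)=u$ has $Q$-probability
\[
q(u|x)=\Big(\sum_{u'}\max_i\frac{P(u'|x_i)}{P(u|x_i)}\Big)^{-1}\ge\Big(\sum_i\frac1{P(u|x_i)}\Big)^{-1}.
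\]
Given $(X,U)=(x,u)$, draw $R$ from $Q$ conditioned on this event. Then $U=R_i(X_i)$ for each $i$, and $P(R|X)/Q(R)=P(U|X)/q(U|X)$ almost surely.

Let $\imath_i:=\log\frac{P(U|X)}{P(U|X_i)}$. We have $\E[\imath_i]=I(X;U|X_i)$ and $\E[e^{-\imath_i}]\le1$. Since $\max\{y,0\}\le e^{y-1}$, the negative part of $\imath_i$ has mean at most $1/e$. By \eqref{eq:copy},
\begin{equation}
I(X;R)\le\E\log\frac{P(R|X)}{Q(R)}\le\E\log\sum_ie^{\imath_i}\le\log3+\frac3e+2\Psi\le2\Psi+3.\label{eq:R}
\end{equation}
Moreover, since $U$ is a function of $(X_1,R)$,
\begin{align*}
T(X|R,U)-T(X|U)&=I(X;R|U)-\sum_iI(X_i;R|U)\\
&\le I(X;R|X_1,U)\le I(X;R,U|X_1)=I(X;R|X_1)\le I(X;R).
\end{align*}
Hence $T(X|R,U)\le4\Psi+3$.

\emph{Step 3: Decomposing without revealing $U$.} For each $(r,u)$ of positive probability, let $W_{r,u}$ be the variable given by Theorem \ref{thm:main} for $P_{X|R=r,U=u}$. Given $R=r$, define a vector $S=(S_u)$, indexed by these values of $u$, as follows. Draw $S_U$ from $X$ through the channel that defines $W_{r,U}$. Draw every other $S_u$ independently from the marginal distribution of $W_{r,u}$. Then $S$ is independent of $U$ given $R$, and each $P_{X|R=r,S=s,U=u}$ is $\beta$-expanding.

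Set $W:=(R,S)$. As $U$ is a function of $(X_l,R)$,
\[
\rhom(X_i;X_j|X_l,W)=\rhom(X_i;X_j|X_l,R,S,U)\le\beta.
\]
Finally, by \eqref{eq:R} and Theorem \ref{thm:main},
\[
I(X;W)=I(X;R)+I(X;S|R,U)\le2\Psi+3+648\beta^{-3}(4\Psi+3)<2600\,\beta^{-3}(\Psi+1).
\]
This completes the proof.

\end{document}
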